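\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TT}{\mathbf{T}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\LW}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ch}{\operatorname{Ch}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Very asymmetric banded Toeplitz sign matrices]{The probability that a very asymmetric banded Toeplitz sign matrix is well conditioned}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider the $n\times n$ Toeplitz matrices with $r$ diagonals below and $s\geq r$ diagonals above the main one, the band being filled with independent random signs, and put $m=r+s$. For asymmetric bands the condition number is expected to grow exponentially with $n$. We determine how far this statement can be pushed when $r$ is at least an absolute constant. For every such $r$ and every $s\geq r$ we construct $e^{cr}$ sign patterns whose condition numbers stay bounded as $n\to\infty$, and we show that there are at most $\exp(Cm/\log(m/r))$ of them. The probability of bounded condition numbers is therefore $2^{-m+o(m)}$ if and only if $r=o(m)$. More generally, if $r=o(m)$ and $\gamma r\to0$, the exponential growth rate is at most $\gamma$ with probability $2^{-(1+o(1))J}$, where $J=\min\{m,\frac1{2\gamma}\log\frac1{\gamma r}\}$. The construction gives a Littlewood polynomial with exactly $r$ zeros inside the unit circle, $s$ outside and none on it, for all sufficiently large $r$ and $s$. This proves a conjecture of Hare and Jankauskas except for finitely many values of $\min\{r,s\}$.
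\end{abstract}
\maketitle

\section{Introduction}

The sensitivity of a linear system $Ax=b$ is measured by the condition number $\kappa(A)$, the ratio of the largest to the smallest singular value of $A$, with $\kappa(A)=\infty$ for singular $A$. For banded Toeplitz matrices its behavior in large dimension is decided by the zeros of one polynomial. Fix positive integers $r,s$, let $m=r+s$, and set
\[
G(z)=\sum_{j=0}^m\xi_jz^j,\qquad T_n=(\xi_{r+j-i})_{i,j=1}^n,
\]
where $\xi_j=0$ for $j\notin[0,m]$. The matrix $T_n$ has $r$ subdiagonals, $s$ superdiagonals and symbol $z^{-r}G(z)$. The sequence $(T_n)$ is called \emph{stable} if $\limsup_n\kappa(T_n)<\infty$. Let $\DD$ be the open unit disk and $\TT$ its boundary. The classical criterion \cite[Chapter 3]{BG} is
\begin{equation}\label{eq:criterion}
(T_n)\text{ is stable}\iff G\text{ has exactly $r$ zeros in $\DD$ and none on $\TT$}.
\end{equation}
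In this paper $\xi_0,\ldots,\xi_m$ are signs, so that $G$ is a \emph{Littlewood polynomial}. Probabilities refer to the uniform distribution on the $2^{m+1}$ sign patterns. By transposition we may assume $r\leq s$.

Yakir \cite{Y} proved that a random Littlewood polynomial has $m/2+O(m^{9/10})$ zeros in $\DD$ with probability tending to one. Manrique \cite{M} treated more general coefficients and drew the consequence that asymmetry of the band causes ill conditioning. For $r\neq s$, Theorem 2.1 of \cite{M} asserts that $\|T_n^{-1}\|$ grows at least like $e^{\alpha_mn}$, where $\alpha_m\sim(2m^2\log^3m)^{-1}$, outside an event of probability $c+O((\log m)^{-1/2})$. We do not use that theorem, and we note that the zero count behind it decides \eqref{eq:criterion} only when $|r-s|$ is at least of order $m^{9/10}$. Later Kawada \cite[Theorem 1.6]{K} showed that deviations from $m/2$ beyond $Cm^{3/4}\sqrt{\log m}$ have probability $O(m^{-3})$. This bounds the probability of stability for markedly asymmetric bands, and leaves two questions. How small is that probability really? Can enough asymmetry make it zero?

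By \eqref{eq:criterion}, the second question is a problem of Borwein, Choi, Ferguson and Jankauskas \cite{BCFJ}, who asked for which pairs $(r,m)$ some Littlewood polynomial of degree $m$ has $r$ zeros in $\DD$ and none on $\TT$. For $r\leq m/2$ they found examples when $\gcd(r,m+1)=1$, and when $r$ is very close to $m/2$. Hare and Jankauskas \cite{HJ} added the cases $3\leq r\leq11$, odd $r$, and $r\geq m/3$ with $m$ even. They conjectured \cite[Conjecture 2.13]{HJ} that the only exceptions are $r=2$, $m\equiv1\pmod 6$, $m\geq13$. Even values $r\geq12$ that share a factor with $m+1$ were left open in general.

We show that examples exist, in exponential number, for all $s\geq r\geq r_0$, where $r_0$ is an absolute constant. In the other direction, when $r=o(m)$ there are only $e^{o(m)}$ of them. Stability is then, on the exponential scale, as unlikely as a single prescribed pattern. In the same regime we find the logarithmic asymptotics of the probability that the growth rate is at most $\gamma$, for every $\gamma=o(1/r)$.

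The construction attaches a constant run of arbitrary length to a flat Littlewood polynomial, which exists by the theorem of Balister, Bollob\'as, Morris, Sahasrabudhe and Tiba \cite{BBMST}. The run dominates near $z=1$ and the flat polynomial dominates elsewhere. The difficulty is to prevent cancellation where they have comparable size. We switch the run on through Dolph's Chebyshev window \cite{D}, whose edge is so steep that dominance changes hands before the flat polynomial has time to rotate. The window is turned into signs by Spencer's theorem \cite{S,LSV}. We also use products $F_1(z)F_2(z^p)$ as in \cite{CEF,HJ}, and we shift the number of zeros by Rouch\'e's theorem, much as in \cite[Section 5.2]{HJ}.

The upper bounds come from counting Littlewood polynomials of small Mahler measure. The general bound of Dubickas and Konyagin \cite{DK} for integer polynomials of measure at most $X$ has the shape $X^{(1+o(1))m}$, which says nothing here once $X\geq2$. We use instead a finite form of Szeg\H o--Kolmogorov linear prediction. The principle that an accurate linear predictor determines a finitely valued sequence is familiar for stationary processes; see for instance \cite{BSW}. Our task is to show that few predictors suffice for all the polynomials in question.

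Section \ref{sec:main} states the main theorem and derives it from the results of the later sections. Section \ref{sec:zeros} contains the construction, Section \ref{sec:mahler} the estimates on the Mahler measure, and Section \ref{sec:ball} the rounding and small ball estimates.

\section{Main Results}\label{sec:main}

Let $\mu$ be normalized Lebesgue measure on $[-\pi,\pi]$. For a polynomial $F$, let $\nu(F)$ be its number of zeros in $\DD$, counted with multiplicity, and put
\[
\|F\|=\max_{\TT}|F|,\qquad M_\rho(F)=\exp\int\log|F(\rho e^{i\theta})|\dd\mu(\theta).
\]
We write $\LW_d$ for the set of Littlewood polynomials of length $d$, that is, of degree $d-1$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Numbered constants are fixed. Let $S(r,s)$ be the number of $G\in\LW_{m+1}$ for which $(T_n)$ is stable, and define the growth rates
\[
\Gamma^-=\liminf_{n\to\infty}\frac{\log\kappa(T_n)}n,\qquad
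\Gamma^+=\limsup_{n\to\infty}\frac{\log\kappa(T_n)}n.
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $r_0$ such that the following holds for $s\geq r\geq r_0$ and $m=r+s$.
\begin{enumerate}
\item We have
\[
e^{cr}\leq S(r,s)\leq\exp\Big(\frac{Cm}{\log(m/r)}\Big).
\]
In particular, as $m\to\infty$, the probability of stability is $2^{-(1+o(1))m}$ if and only if $r/m\to0$.
\item If $\gamma\geq0$, $r/m\to0$ and $\gamma r\to0$, then for either choice of sign
\begin{equation}\label{eq:ld}
-\log_2\Prob(\Gamma^\pm\leq\gamma)\sim\min\Big\{m,\ \frac1{2\gamma}\log\frac1{\gamma r}\Big\},
\end{equation}
where the right side means $m$ when $\gamma=0$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $r_0\leq r=o(m)$, the growth rate $\alpha_m$ of \cite{M} thus fails with probability exactly $2^{-(1+o(1))m}$. The rate can be raised to $\log(m/r)/(2m)$ with the same failure probability, and the factor $1/2$ cannot be increased. We have not computed $r_0$, and we do not determine the order of $\log S(r,s)$ when $r=o(m)$.
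\end{remark}

We first record the standard link between growth rates and zeros.

\begin{lemma}\label{lem:rate}
Let $G\in\LW_{m+1}$ and $\gamma\geq0$. If $\Gamma^-\leq\gamma$, then $G$ has at most $r$ zeros in $|z|<e^{-\gamma}$. If $G$ has exactly $r$ zeros in this disk and none on its boundary, then $\Gamma^+\leq\gamma$.
\end{lemma}

\begin{proof}
Suppose that $r+1$ zeros have modulus less than some $\rho<e^{-\gamma}$. They define a linear recurrence of order $r+1$. Its solution with $x_{1-r}=\dots=x_0=0$ and $x_1=1$ satisfies $x_j=O(\rho^j)$ and $\sum_k\xi_kx_{i-r+k}=0$ for all $i\geq1$. Hence $T_n(x_1,\ldots,x_n)^{\mathsf T}$ has at most $s$ nonzero entries, each $O(\rho^n)$, with constants depending on $G$. Since the largest singular value is at least $1$, we get $\Gamma^-\geq\log(1/\rho)>\gamma$.

For the second claim let $\rho=e^{-\gamma}$ and $D=\operatorname{diag}(\rho,\ldots,\rho^n)$. The matrices $\rho^rD^{-1}T_nD$ correspond to $G(\rho z)$, so they are stable by \eqref{eq:criterion}. Thus $\kappa(T_n)=O(\rho^{-n})$.
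\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that $r\leq\ell\leq\infty$ and that $G$ has at most $r$ zeros in $|z|<e^{-1/\ell}$. Jensen's formula and Parseval's identity give
\begin{equation}\label{eq:jensen}
M_{e^{-1/\ell}}(G)\leq eM_{e^{-1/r}}(G)\leq e(1-e^{-2/r})^{-1/2}\leq4\sqrt r.
\end{equation}

\emph{Part (1).} The lower bound is Theorem \ref{thm:zeros}, by \eqref{eq:criterion}. A stable pattern has $M_1(G)\leq4\sqrt r$ by \eqref{eq:jensen}. So Theorem \ref{thm:mahler} gives the upper bound when $m/r$ is large. For bounded $m/r$ that bound is trivial.

\emph{Part (2), upper bound on the probability.} Put
\[
\ell=\min\{m,1/\gamma\},\qquad\tau=\tfrac12\log(\ell/r).
\]
Then $\tau\to\infty$, and for $\tau\geq1$ the right side of \eqref{eq:ld} equals $J_*=\min\{m,\ell\tau\}$. By Lemma \ref{lem:rate}, \eqref{eq:jensen} holds on the event $\Gamma^-\leq\gamma$.

If $m\leq\ell\sqrt\tau$, then $J_*=m$, and for large $\tau$ Jensen's formula yields
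\[
M_1(G)\leq4\sqrt r\,e^{m/\ell}\leq4e^{\sqrt\tau-\tau}\sqrt\ell\leq e^{-\tau/2}\sqrt m.
\]
By Theorem \ref{thm:mahler} only $e^{o(m)}$ patterns satisfy this.

If $m>\ell\sqrt\tau$, fix a small $\varepsilon>0$ and apply Lemma \ref{lem:code} with
\[
\eta=\varepsilon/\ell,\quad\rho=e^{-(1+\varepsilon)/\ell},\quad B=4\sqrt\ell,\quad
J=\min\{m,\lfloor(1-(C_1+1)\varepsilon)\ell\tau\rfloor\}.
\]
Here $Be^{-\tau}=4\sqrt r$ and $\rho^{-2J}\leq e^{2(1-C_1\varepsilon)\tau}$, so the number $Q$ of that lemma is at most $16\ell$. Since $\ell=o(J)$, the vector $(\xi_0,\ldots,\xi_J)$ takes $e^{o(J)}$ values on our event. The event therefore has probability at most $2^{-(1-o(1))J}$. Letting $\varepsilon\to0$, we obtain in both cases
\[
\Prob(\Gamma^-\leq\gamma)\leq2^{-(1-o(1))J_*}.
\]

\emph{Part (2), lower bound on the probability.} Take $F\in\LW_N$ from Lemma \ref{lem:flat}, so that $N\leq2r$, $\nu(F)=r$ and $c\sqrt r\leq|F|\leq C\sqrt r$ on $\TT$. Let now $J$ be the least multiple of $N$ with $J\geq(\tau+C_2)\ell$, where $C_2$ is a large constant. Then $J\sim\ell\tau$. If $J>m$, then $J_*\sim m$, and part (1) gives $\Prob(\Gamma^+\leq\gamma)\geq2^{-m-1}$.

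Suppose that $J\leq m$. Then $\ell=1/\gamma$ and $J\sim J_*$. By Bernstein's inequality $|F'|\leq Cr^{3/2}$ on $\overline\DD$. As $\gamma r\to0$, it follows that $|F|\geq c\sqrt r$ for $e^{-\gamma}\leq|z|\leq1$. Require the first $J$ coefficients of $G$ to be those of the Littlewood polynomial
\[
G_0(z)=F(z)\frac{1-z^J}{1-z^N}.
\]
This polynomial has exactly $r$ zeros in $|z|<e^{-\gamma}$, and $|G_0|\geq c\sqrt r$ on $|z|=e^{-\gamma}$.

Cut the remaining coefficients into consecutive blocks of length $L=\lceil\ell\rceil$, the last possibly shorter, and number them $i=0,1,\ldots$. Require the polynomial formed by block $i$ to have norm at most $Ce^{i/2}\sqrt L$. By Lemma \ref{lem:ball}(2), all the requirements hold with probability at least
\[
2^{-J}\exp\Big(-CL\sum_{i\geq0}e^{-i/6}\Big)=2^{-(1+o(1))J_*}.
\]
On this event, for $|z|=e^{-\gamma}$,
\[
|G-G_0|\leq Ce^{-\gamma J}\sqrt L\sum_{i\geq0}e^{-i/2}\leq Ce^{-C_2}\sqrt r<|G_0|.
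\]
Rouch\'e's theorem and Lemma \ref{lem:rate} give $\Gamma^+\leq\gamma$. Since $\Gamma^-\leq\Gamma^+$, the two bounds prove \eqref{eq:ld}.
\end{proof}

\section{Prescribing the number of zeros inside the unit circle}\label{sec:zeros}

Our second main result is the following existence theorem. It places no upper limit on $s/r$ and has no arithmetic condition.

\begin{theorem}\label{thm:zeros}
There is an absolute constant $r_0$ such that, for all $s\geq r\geq r_0$, at least $e^{cr}$ Littlewood polynomials of degree $r+s$ have exactly $r$ zeros in $\DD$ and none on $\TT$.
\end{theorem}

The proof needs two building blocks. In this section $r$ is large, and all asymptotic notation refers to $r\to\infty$, uniformly in $s$. The constant $C_0$ is that of Lemma \ref{lem:ball}(3).

\begin{lemma}\label{lem:flat}
There are absolute constants $\alpha,\beta>0$ with $C_0\sqrt{4\alpha}\leq\beta/2$ such that for every large $r$ there are $h$ and $H\in\LW_h$ with
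\[
8\beta\sqrt r\leq|H|\leq C\sqrt r\ \text{ on }\TT,\qquad(1-3\alpha)r\leq\nu(H)\leq(1-\alpha)r,\qquad h\leq2\nu(H)+1.
\]
There is also $F\in\LW_N$ with $N\leq2r$, $\nu(F)=r$ and $\beta\sqrt r\leq|F|\leq C\sqrt r$ on $\TT$.
\end{lemma}

\begin{proof}
By \cite[Theorem 1.1]{BBMST}, there are constants $\Delta>\delta>0$ such that for every $p\geq3$ some $F_p\in\LW_p$ satisfies $\delta\sqrt p\leq|F_p|\leq\Delta\sqrt p$ on $\TT$. Reversing the coefficients if necessary, we may assume $\nu(F_p)\geq(p-1)/2$.

Put $\beta=\delta^2/16$ and choose $\alpha\leq1/6$ with $C_0\sqrt{4\alpha}\leq\beta/2$. Then fix $q$ with $\nu(F_q)\geq1/\alpha$. Let
\[
p=\lfloor(1-2\alpha)r/\nu(F_q)\rfloor,\qquad h=pq,\qquad H(z)=F_p(z)F_q(z^p)\in\LW_h.
\]
We have $\nu(H)=\nu(F_p)+p\,\nu(F_q)\geq(h-1)/2$. The bounds on $\nu(H)$ follow from $0\leq\nu(F_p)\leq p\leq\alpha r$. In particular $r/2\leq h\leq2r$, which gives the bounds on $|H|$.

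Finally let $k=r-\nu(H)$, and choose $U\in\LW_k$ with $\|U\|\leq C_0\sqrt k\leq\beta\sqrt r/2$. Then $F=U+z^kH$ has length $k+h\leq2r$ and obeys the stated bounds on $\TT$. By Rouch\'e's theorem, $\nu(F)=r$.
\end{proof}

The second block is the Chebyshev window. Write $y(\theta)=2\sin(\theta/2)$, so that $1-e^{i\theta}=-ie^{i\theta/2}y(\theta)$.

\begin{lemma}\label{lem:window}
Let $t=\lfloor r/\sqrt{\log r}\rfloor$. There is a polynomial $\psi$ of degree $t$, with nonnegative coefficients and $\psi(1)=1$, such that $\varphi(\theta)=e^{-it\theta/2}\psi(e^{i\theta})$ is real and has the following properties. For some $\theta_0\sim(\log r)^{3/2}/r$, and with $\theta_1=\theta_0-r^{-1}(\log r)^{-1/4}$,
\begin{align}
|\varphi|&\leq\beta\sqrt r\,y&&\text{on }[\theta_0,\pi],\label{eq:stop}\\
\varphi&\geq c(\log r)^{1/4}\sqrt r\,y&&\text{on }[0,\theta_1],\label{eq:pass}\\
0<\varphi&\leq1-\tfrac34\theta^2/\theta_0^2&&\text{on }[0,\theta_0].\label{eq:curv}
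\end{align}
\end{lemma}

\begin{proof}
Let $\Ch_t$ be the Chebyshev polynomial, $\Ch_t(\cos u)=\cos tu$. For $\theta_0\in(0,\pi)$ put
\[
x_0=\frac1{\cos(\theta_0/2)},\qquad\Lambda=\Ch_t(x_0),\qquad\varphi(\theta)=\frac{\Ch_t(x_0\cos(\theta/2))}\Lambda.
\]
The nonnegative combinations of Chebyshev polynomials are closed under differentiation and under multiplication by $x$. Hence
\[
\Ch_t(x_0x)=\sum_j\frac{(x_0-1)^j}{j!}\,x^j\Ch_t^{(j)}(x)
\]
is such a combination, and it involves only degrees of the parity of $t$. Therefore $e^{it\theta/2}\varphi(\theta)$ is a polynomial $\psi$ in $e^{i\theta}$ of the required kind.

The product $\Lambda y(\theta_0)$ increases continuously from $0$ to $\infty$ with $\theta_0$. Choose $\theta_0$ so that
\begin{equation}\label{eq:level}
\Lambda\,y(\theta_0)=(\beta\sqrt r)^{-1}.
\end{equation}
If $\theta_0=u(\log r)/t$ with $u>0$ fixed, then $\Lambda=\cosh((1+o(1))t\theta_0/2)$, and the left side of \eqref{eq:level} is $r^{u/2-1+o(1)}$. So the solution satisfies $t\theta_0\sim\log r$ and $\Lambda\to\infty$.

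On $[\theta_0,\pi]$ we have $|\varphi|\leq1/\Lambda$, and \eqref{eq:stop} follows from \eqref{eq:level}. On $[1,\infty)$ the function $\Ch_t$ is increasing and convex, with $\Ch_t(1)=1$ and $\Ch_t'(1)=t^2$. For $0\leq\theta\leq\theta_1$ this gives
\[
\Lambda\varphi(\theta)\geq t^2\big(x_0\cos(\theta_1/2)-1\big)\geq ct^2\theta_0(\theta_0-\theta_1)\geq c(\log r)^{1/4},
\]
which implies \eqref{eq:pass}. Finally $\varphi\geq1/\Lambda$ on $[0,\theta_0]$, and comparing $\Ch_t$ with its chord over $[1,x_0]$ gives
\[
1-\varphi(\theta)\geq\Big(1-\frac1\Lambda\Big)\frac{1-\cos(\theta/2)}{1-\cos(\theta_0/2)}\geq\frac34\,\frac{\theta^2}{\theta_0^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zeros}]
\emph{Step 1: the polynomial.} The Taylor coefficients of $\psi/(1-z)$ lie in $[0,1]$ and equal $1$ from index $t$ on. The polynomial $(1-\psi^2)/(1-z)$ has length $2t$ and coefficients in $[0,1]$. By Lemma \ref{lem:ball}(1) there are real polynomials $E_1,E_2$, of degrees less than $t$ and $2t$, with
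\[
\|E_1\|,\|E_2\|\leq C\sqrt t=o(\sqrt r),
\]
such that the series $X=\psi/(1-z)+E_1$ has coefficients $\pm1$ and the polynomial $Y=(1-\psi^2)/(1-z)+E_2$ belongs to $\LW_{2t}$. With $H$ from Lemma \ref{lem:flat}, choose $\sigma=\pm1$ so that
\[
g_0(\theta)=-i\sigma e^{i((1-t)/2-h)\theta}H(e^{i\theta})\qquad\text{satisfies}\qquad\Re g_0(\theta_0)\geq0.
\]
All these choices depend on $r$ only.

Let $0\leq k\leq4\alpha r$ and $b\geq t$ be integers, and let $U$ be a real polynomial of degree less than $k$ with $\|U\|\leq\beta\sqrt r/2$. Define
\begin{equation}\label{eq:G}
G=U+\sigma z^kH+z^{k+h}\Big(X-\frac{z^b}{1-z}+z^bY\Big).
\end{equation}
If $U\in\LW_k$, then $G$ is a Littlewood polynomial of length $k+h+b+2t$. In all cases
\begin{equation}\label{eq:split}
(1-z)G=A_1-z^{k+h+b}A_2,
\end{equation}
where
\[
A_1=z^{k+h}\psi+(1-z)(U+\sigma z^kH+z^{k+h}E_1),\qquad A_2=\psi^2-(1-z)E_2.
\]
Note that $A_1(1)=A_2(1)=1$.

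\emph{Step 2: $|A_1|>|A_2|$ on $\TT\setminus\{1\}$.} By conjugation it suffices to take $z=e^{i\theta}$ with $0<\theta\leq\pi$. Write
\[
a_1=e^{-i(k+h+t/2)\theta}A_1=\varphi+yg_1,\qquad a_2=e^{-it\theta}A_2=\varphi^2+yg_2.
\]
Then
\[
|g_0|\geq8\beta\sqrt r,\qquad|g_1-g_0|\leq\beta\sqrt r,\qquad|g_2|\leq\beta\sqrt r.
\]
Each of $g_0,g_1,g_2$ is $i$ times a real combination of exponentials with frequencies $O(r)$, and is bounded by $C\sqrt r$. So $\Re g_j(0)=0$, and Bernstein's inequality gives
\begin{equation}\label{eq:bern}
|g_j'(\theta)|\leq Cr^{3/2},\qquad|\Re g_j(\theta)|\leq Cr^{3/2}\theta.
\end{equation}
We treat three ranges of $\theta$.

(a) Let $\theta_0\leq\theta\leq\pi$. By \eqref{eq:stop} and $|\varphi|\leq1$, both $|a_1-yg_0|$ and $|a_2|$ are at most $2\beta\sqrt r\,y\leq y|g_0|/4$. Hence $|a_1|>|a_2|$.

(b) Let $\theta_1\leq\theta\leq\theta_0$, and put $w=\varphi/y+g_0(\theta_0)$. By the choice of $\sigma$,
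\[
\Re w\geq0,\qquad|w|\geq\max\{\varphi/y,\ 8\beta\sqrt r\}.
\]
By \eqref{eq:bern}, $g_0(\theta)-g_0(\theta_0)=o(\sqrt r)$, so $|a_1/y-w|\leq2\beta\sqrt r\leq|w|/4$. Since $\theta_1/\theta_0\to1$, \eqref{eq:curv} gives $\varphi\leq1/2$. Thus
\[
|a_2|/y\leq|w|/2+|w|/8<3|w|/4\leq|a_1|/y.
\]

(c) Let $0<\theta\leq\theta_1$. By \eqref{eq:pass}, $yg_1$ and $yg_2$ are $o(\varphi)$, uniformly in $\theta$. So $\Re a_1>0$, and $|a_1|>|a_2|$ wherever $\varphi\leq1/2$. Where $\varphi>1/2$, we have $\Re a_2\geq1/8$ and $|\Im a_2|\leq C\sqrt r\,\theta$. Then \eqref{eq:bern} gives
\[
|a_1|\geq\Re a_1\geq\varphi-Cr^{3/2}\theta^2,\qquad
|a_2|\leq\Re a_2+\frac{(\Im a_2)^2}{2\Re a_2}\leq\varphi^2+Cr^{3/2}\theta^2.
\]
By \eqref{eq:curv}, $\varphi-\varphi^2\geq\frac38\theta^2/\theta_0^2=r^{2-o(1)}\theta^2$. So again $|a_1|>|a_2|$.

\emph{Step 3: $G$ has no zeros on $\TT$, and $\nu(G)=\nu(A_1)$.} Up to terms of norm $O(\sqrt r)$, the polynomial $G$ equals $z^{k+h}\psi\,(1-z^b\psi)/(1-z)$. Therefore
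\[
G(1)=b+\psi'(1)+O(\sqrt r)>0.
\]
Together with Step 2 and \eqref{eq:split}, this shows that $G$ does not vanish on $\TT$.

For $0\leq\lambda<1$ the polynomial $A_1-\lambda z^{k+h+b}A_2$ has no zeros on $\TT$, so it has $\nu(A_1)$ zeros in $\DD$. At $\lambda=1$ its only zero on $\TT$ is the simple zero $z=1$. By the implicit function theorem, for $\lambda$ slightly less than $1$ this zero moves to
\[
1+\frac{1-\lambda}{G(1)}+O_G\big((1-\lambda)^2\big),
\]
which lies outside $\overline\DD$. Hence $\nu(G)=\nu(A_1)$.

\emph{Step 4: counting the zeros of $A_1$.} Step 2 applies to $\lambda U$ for every $\lambda\in[0,1]$. So $U$ can be deformed to $0$ without any zero of $A_1$ meeting $\TT$, and
\[
\nu(A_1)=k+\nu(A_0),\qquad\text{where }A_0=z^h\psi+(1-z)(\sigma H+z^hE_1).
\]
The polynomial $A_0$ depends on $r$ only. We estimate the winding number of $A_0/H$, using Step 2 with $k=0$ and $U=0$.

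On $[\theta_0,2\pi-\theta_0]$, case (a) shows that $A_0/((1-z)H)$ stays within $1/4$ of $\sigma$. So the argument of $A_0/H$ changes by $O(1)$ there. On $[-\theta_0,\theta_0]$, cases (b) and (c) show that $a_1$ avoids $(-\infty,0]$. So the argument of $A_0$ changes by $O(r\theta_0)$. The same bound holds for the argument of $H$, because $|H'/H|\leq Cr$ on $\TT$. Consequently
\[
\nu(A_0)=\nu(H)+O\big((\log r)^{3/2}\big).
\]

\emph{Step 5: choice of the parameters.} Take $k=r-\nu(A_0)$ and $b=m+1-k-h-2t$. By Lemma \ref{lem:flat},
\[
\alpha r/2\leq k\leq4\alpha r,\qquad k+h\leq(2-\alpha)r+o(r).
\]
Since $m\geq2r$, we get $b\geq\alpha r-o(r)\geq t$. By Lemma \ref{lem:ball}(3), at least $2^{k/2}\geq e^{cr}$ polynomials $U\in\LW_k$ satisfy $\|U\|\leq C_0\sqrt k\leq\beta\sqrt r/2$. Through \eqref{eq:G} they give distinct $G\in\LW_{m+1}$, each with $\nu(G)=r$ and no zeros on $\TT$.
\end{proof}

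\section{Counting polynomials of small Mahler measure}\label{sec:mahler}

The Mahler measure $M_1(G)$ of a typical $G\in\LW_{m+1}$ is asymptotic to a constant times $\sqrt m$ \cite{Y}. The next result shows that only $e^{o(m)}$ of these polynomials have measure $o(\sqrt m)$.

\begin{theorem}\label{thm:mahler}
For all $m\geq1$ and $\tau\geq1$, at most $\exp(Cm/\tau)$ polynomials $G\in\LW_{m+1}$ satisfy $M_1(G)\leq e^{-\tau}\sqrt m$.
\end{theorem}

We deduce it from a lemma that was also used in Section \ref{sec:main}.

\begin{lemma}\label{lem:code}
There is an absolute constant $C_1$ with the following property. Let $0<\varepsilon\leq1/2$, $0<\eta\leq1$, $0<\rho\leq1$, $\tau\geq1$, and let $0\leq J\leq m$ be an integer. Put $R=\rho e^\eta$ and let $B\geq(\sum_{j=0}^mR^{2j})^{1/2}$. As $G$ ranges over the polynomials in $\LW_{m+1}$ with $M_R(G)\leq Be^{-\tau}$, the vector $(\xi_0,\ldots,\xi_J)$ takes at most
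\[
\exp\Big(\frac C{\varepsilon^2\eta}\Big)\sum_{0\leq i\leq Q}\binom{J+1}i
\]
values, where $Q=B^2\rho^{-2J}e^{-2\tau+C_1\varepsilon\tau}$.
\end{lemma}

\begin{proof}
We first find a small family of majorants for $|G|$ on the circle of radius $\rho$. Let $v(\theta)=\log(|G(Re^{i\theta})|/B)$. Then
\[
\int v\dd\mu\leq-\tau,\qquad\int v^+\dd\mu\leq\frac12\int e^{2v}\dd\mu\leq\frac12.
\]
Choose $\lambda\in[0,\infty]$ so that $\tilde v=\max\{v,-\lambda\}$ has mean exactly $-\tau$. Then $\int|\tilde v|\dd\mu\leq\tau+1\leq2\tau$. Let $V$ be the Poisson integral of $\tilde v$ at radius $e^{-\eta}$. By subharmonicity, $|G(\rho e^{i\theta})|\leq Be^{V(\theta)}$. The Poisson kernel at this radius has total variation $O(1/\eta)$, so
\[
\int V\dd\mu=-\tau,\qquad\int|V|\dd\mu\leq2\tau,\qquad\int|V'|\dd\mu\leq C\tau/\eta.
\]

Split the circle into $K=\lceil1/(\varepsilon\eta)\rceil$ equal arcs $I_1,\ldots,I_K$. On $I_i$ define $W=\varepsilon\tau w_i$, where $w_i=\lceil\sup_{I_i}V/(\varepsilon\tau)\rceil$. On that arc, $0\leq W-V\leq\varepsilon\tau+\int_{I_i}|V'|\dd\theta$. Averaging over the arcs gives
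\begin{equation}\label{eq:W}
2\int W\dd\mu\leq-2\tau+C_1\varepsilon\tau,\qquad\sum_i|w_i|\leq CK/\varepsilon.
\end{equation}
There are at most $(C/\varepsilon)^K\leq\exp(C/(\varepsilon^2\eta))$ such integer vectors $(w_i)$.

Now fix one step function $W$ satisfying \eqref{eq:W}, and consider all $G\in\LW_{m+1}$ with $|G(\rho e^{i\theta})|\leq Be^{W(\theta)}$ for every $\theta$. Let $\Phi$ be the bounded outer function in $\DD$ with $\Phi(0)=1$ and boundary modulus $\exp(\int W\dd\mu-W)$. The $j$th Taylor coefficient of $\Phi(z)G(\rho z)$ is $\rho^j(\xi_j-\pi_j)$, where $\pi_j$ is a linear function of $\xi_0,\ldots,\xi_{j-1}$ whose coefficients depend only on $W$ and $\rho$. By Parseval's identity,
\[
\sum_{j=0}^J|\xi_j-\pi_j|^2\leq\rho^{-2J}B^2\exp\Big(2\int W\dd\mu\Big)\leq Q.
\]
Guess $\xi_j$ to be $1$ if $\Re\pi_j\geq0$, and $-1$ otherwise. A wrong guess forces $|\xi_j-\pi_j|\geq1$, so at most $Q$ guesses are wrong. The function $W$ and the set of wrong guesses determine $\xi_0,\ldots,\xi_J$ recursively, which proves the bound.
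\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mahler}]
The claim is trivial for bounded $\tau$. Since $M_1(G)\geq1$, we may also assume $\tau\leq\frac12\log m$. Apply Lemma \ref{lem:code} with
\[
\varepsilon=\frac1{C_1+2},\qquad\eta=\frac{\varepsilon\tau}m,\qquad\rho=1,\qquad B=\sqrt{2m}\,e^{\varepsilon\tau},\qquad J=m.
\]
Jensen's formula gives $M_R(G)\leq R^mM_1(G)\leq Be^{-\tau}$, and we have $Q=2me^{-\tau}$. So the number of polynomials is at most $\exp(Cm/\tau+Cm\tau e^{-\tau})\leq\exp(Cm/\tau)$.
\end{proof}

\section{Rounding and small ball probability}\label{sec:ball}

We use Spencer's theorem \cite{S} in its linear discrepancy form \cite{LSV}; see also \cite[Section 4]{BBMST}. It states that for any set $\mathcal V$ of at most $32d$ vectors in $[-1,1]^d$ and any $x\in[-1,1]^d$, there is $x'\in\{\pm1\}^d$ with $|\langle x-x',v\rangle|\leq C\sqrt d$ for all $v\in\mathcal V$. Part (2) below is a quantitative version of Spencer's count of colorings of small discrepancy, and its proof follows his pigeonhole method. We identify $x\in\mathbb R^d$ with the polynomial $\sum_{j<d}x_jz^j$, so $\|x\|$ is its maximum modulus on $\TT$.

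\begin{lemma}\label{lem:ball}
Let $d\geq1$.
\begin{enumerate}
\item For each $x\in[-1,1]^d$ there is $x'\in\LW_d$ with $\|x-x'\|\leq C\sqrt d$ and with $x'_j=x_j$ whenever $x_j=\pm1$.
\item If $x$ is uniform on $\LW_d$ and $u\geq1$, then $\Prob(\|x\|\leq Cu\sqrt d)\geq\exp(-Cdu^{-1/3})$.
\item For an absolute constant $C_0$, at least $2^{d/2}$ polynomials $x\in\LW_d$ satisfy $\|x\|\leq C_0\sqrt d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal V$ represent the real and imaginary parts of evaluation at the roots of unity of order dividing $16d$. By Bernstein's inequality, $\|x\|\leq C\max_{v\in\mathcal V}|\langle x,v\rangle|$ for all $x\in\mathbb R^d$.

For (1), replace $v_j$ by $0$ in every $v\in\mathcal V$ at the indices where $x_j=\pm1$. Apply Spencer's theorem to these vectors, and then reset $x'_j=x_j$ at those indices.

For (2) we may assume $u\leq\sqrt d$, because $\|x\|\leq d$. Let $n_v(x)$ be an integer nearest to $\langle x,v\rangle/(u\sqrt d)$. Then $|n_v|\leq4\langle x,v\rangle^2/(u^2d)$, so $\mathbb E|n_v|\leq4/u^2$. With probability at least $1/2$ we thus have $\sum_v|n_v|\leq256d/u^2$. At most $e^{Cd/u}$ integer vectors satisfy this inequality. Hence all the $n_v$ are constant on some set $\mathcal A\subset\LW_d$ with $\Prob(\mathcal A)\geq e^{-Cd/u}$.

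By the bounded differences inequality, two subsets of the cube of probability at least $e^{-a}$ are at Hamming distance at most $\sqrt{2ad}$. It follows that at least half of the points $x\in\mathcal A$ are within distance $D=Cd/\sqrt u$ of a point $-\tilde x$ with $\tilde x\in\mathcal A$. For such a pair, $(x-\tilde x)/2$ has norm at most $Cu\sqrt d$ and agrees with $x$ outside at most $D$ coordinates. By (1), it can be rounded to some $x'\in\LW_d$ with $\|x'\|\leq Cu\sqrt d$ that lies within distance $D$ of $x$. A Hamming ball of radius $D$ has at most $\exp(Cdu^{-1/3})$ points, so each $x'$ arises from at most that many $x$. This proves (2).

Part (3) follows from (2) by taking $u$ to be a large constant.
\end{proof}

\end{document}
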